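# Curves and Surfaces in the Lyusternik Theorem

Claude

*Autonomous unpublished manuscript*

*The theorems of Lyusternik and Graves identify the tangent space to a level set of a map between Banach spaces with the kernel of its surjective derivative, whether or not this kernel is complemented. We ask whether the level set contains curves and surfaces with the prescribed tangents. If the map is $C^1$, every vector of the kernel is the velocity of a $C^1$ curve in the level set. If the derivative has a Dini modulus of continuity, every finite-dimensional subspace of the kernel is tangent to a $C^1$ submanifold contained in the level set. The Dini condition is sharp. For every concave modulus violating it, there is a map between separable reflexive spaces whose derivative has this modulus and is everywhere onto with infinite-dimensional kernel, but whose level sets are purely 2-unrectifiable. Under strict differentiability at one point alone, the level sets may contain no nonconstant rectifiable curve.*

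The tangent space theorem of L. A. Lyusternik [15] dates from 1934. Let $X$ and $Y$ be real Banach spaces, let $f:X\to Y$ vanish at $x_0$ and be Fréchet differentiable nearby, and let $\nabla f$ be continuous and surjective at $x_0$. Then the directions tangent to $S=f^{-1}(0)$ at $x_0$ form the subspace $\operatorname{Ker}\nabla f(x_0)$.

The open mapping theorem of L. M. Graves [9], from 1950, yields the same conclusion when $f$ is only *strictly differentiable* at $x_0$. This means that the Lipschitz constant of $f-\nabla f(x_0)$ on the closed ball $B_r(x_0)$ tends to zero with $r$. The derivation is given in Dontchev [6], where $x_0+\operatorname{Ker}\nabla f(x_0)$ carries its traditional name, the tangent manifold.

If $f$ is $C^1$ and the kernel is complemented, then $S$ is a $C^1$ manifold near $x_0$ by the implicit function theorem. The theorems of Lyusternik and Graves need no complement, however, and they leave open whether $S$ contains anything smooth to which the kernel is tangent. Let us call a closed subspace $E\subset\operatorname{Ker}\nabla f(x_0)$ *integrable* if there is a $C^1$ map $u$ from a neighborhood of $0$ in $E$ into $S$ such that $u(0)=x_0$ and $\nabla u(0)$ is the inclusion of $E$ in $X$. Which subspaces are integrable?

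An and Neeb [3] proved a regular value theorem without complements, but a smooth parametrization of $S$ is one of its hypotheses. Dontchev [7, Theorem 1.2] showed that a strictly differentiable function with surjective derivative has a continuous and calm local right inverse. Applied to the pair $(f,P)$, where $P$ is a projection onto a finite-dimensional subspace $E$ of the kernel, this places a continuous graph over a neighborhood of a point of $E$ inside $S$. It gives no control of the length or area of the graph.

We show below that lines and planes behave differently. Call a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ a *modulus*. We say that $\nabla f$ has modulus $\omega$ on a set if $\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)$ there. Lines are integrable for every $C^1$ function with surjective derivative. For planes, and for all higher finite dimensions, the exact requirement on a concave modulus, when all Banach spaces are admitted, is the Dini condition
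$$\int_0^1\frac{\omega(t)}{t}\,dt<\infty. \tag{1}$$

We say that a bounded linear operator $A:X\to Y$ is *onto with constant $M$* if each $y\in Y$ has a preimage of norm at most $M\|y\|$. Every bounded linear surjection has such a constant. We use the result of Graves in the following form, see [6, Theorem 1.2].

**Theorem 1.1.** (Graves [9]). *Let $A$ be onto with constant $M$, and let $f-A$ be Lipschitz on $B_r(x)$ with constant $\delta<1/M$. Then $f(B_r(x))\supset B_{cr}(f(x))$, where $c=1/M-\delta$.*

We first observe that strict differentiability, which suffices for the tangent formula, does not produce even one rectifiable curve. Recall that Lipschitz maps from $\mathbb R^k$ into $\ell_1$, or into a reflexive space, are differentiable almost everywhere [4, Chapters 5 and 6]. The example combines this fact with a classical type of nowhere differentiable Lipschitz curve in $c_0$.

**Theorem 1.2.** *There is a function $f:\ell_1\to c_0$ with $f(0)=0$, strictly differentiable at $0$, such that $\nabla f(0)$ is onto and has infinite-dimensional kernel, while every rectifiable curve in a level set of $f$ is constant.*

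**Proof.** Identify $c_0$ with $c_0(\mathbb N\times\mathbb N)$ and let $A:\ell_1\to c_0$ be a bounded linear surjection. Its kernel is infinite-dimensional, since $c_0$ does not embed in $\ell_1$. Put
$$g(x)=\big(2^{-i-j}\sin(2^jx_i)\big)_{i,j},\qquad f(x)=Ax-\|x\|\,g(x).$$
The function $g$ is 1-Lipschitz and $g(0)=0$. Hence $f-A$ is $2r$-Lipschitz on $B_r(0)$, and $A$ is the strict derivative of $f$ at $0$.

Let $\gamma$ be a Lipschitz curve with $f\circ\gamma\equiv y$. Consider a point $t$ at which $\gamma$ and $\|\gamma\|$ are differentiable and $\gamma(t)\ne0$. Then $g\circ\gamma=(A\gamma-y)/\|\gamma\|$ is differentiable at $t$, so that
$$\big(2^{-i}\cos(2^j\gamma_i(t))\,\gamma_i'(t)\big)_{i,j}\in c_0 .$$
The identity $\cos2\theta=2\cos^2\theta-1$ shows that $\cos(2^j\theta)$ never tends to zero. Therefore $\gamma_i'(t)=0$ for every $i$. Since also $\gamma'=0$ almost everywhere on the set $\{\gamma=0\}$, the curve is constant. □

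Now let $f$ be $C^1$ near $x_0$. We normalize by $x_0=0$ and $f(0)=0$, and suppose that $A=\nabla f(0)$ is onto with constant $M\ge1$. Put $\kappa=2M$. Choose an open ball $U$ of radius $R$ about $0$ on which $f$ is $C^1$ and $\|\nabla f(x)-A\|\le1/\kappa$. Theorem 1.1, applied to $\nabla f(x)$ and to $f$, gives two facts:

(G1) For every $x\in U$, the operator $\nabla f(x)$ is onto with constant $\kappa$.

(G2) If $x\in U$ and $\|x\|+\kappa\|f(x)\|<R$, there is $z\in S$ with $\|z-x\|\le\kappa\|f(x)\|$.

A curve in $S$ solves the inclusion $\gamma'\in\operatorname{Ker}\nabla f(\gamma)$. The Peano theorem is not available in infinite dimensions, so we solve a sequence of locally Lipschitz equations, each of which tracks the solution of the preceding one. The vector fields are patched together in the manner of the pseudo-gradients of Palais [17].

**Theorem 1.3.** *Let $f$ be $C^1$ near $x_0\in S$ and let $\nabla f(x_0)$ be onto. Then every one-dimensional subspace of $\operatorname{Ker}\nabla f(x_0)$ is integrable.*

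**Proof.** Let $v\in\operatorname{Ker}A$ with $\|v\|=1$. It suffices to find a $C^1$ curve $\gamma:[0,\tau]\to S$ with $\gamma(0)=0$ and $\gamma'(0)=v$, since it can be joined to the corresponding curve for $-v$.

For $\epsilon>0$ and $x\in U$, let $8\rho_\epsilon(x)$ be the largest $s\le1$ such that the open ball of radius $s$ about $x$ lies in $U$ and its image under $\nabla f$ has diameter at most $\epsilon$. The function $\rho_\epsilon$ is positive and $\frac18$-Lipschitz, and it is nondecreasing in $\epsilon$. Call a $C^1$ curve $\gamma:[0,\tau]\to U$ *$\epsilon$-admissible* if $\gamma(0)=0$, $\gamma'(0)=v$, and
$$\|f(\gamma)\|\le\epsilon\rho_\epsilon(\gamma),\qquad\|\nabla f(\gamma)\gamma'\|\le2\epsilon\qquad\text{on }[0,\tau].$$
Put $\epsilon_0=1/(60\kappa)$, and fix $\tau<R/2$ so small that $\gamma_0(t)=tv$ is $\epsilon_0$-admissible.

We claim that if $\epsilon\le\epsilon_0$ and $\gamma$ is $\epsilon$-admissible with $\|\gamma'\|\le2$, then there is an $\epsilon/2$-admissible curve $x(\cdot)$ with
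$$\|x'-\gamma'\|\le30\kappa\epsilon. \tag{2}$$
Write $\rho(t)=\rho_\epsilon(\gamma(t))$ and $\sigma(x)=\rho_{\epsilon/2}(x)$. On the relatively open set
$$\Omega=\{(t,x)\in[0,\tau]\times U:\ \|x-\gamma(t)\|<\rho(t),\ \|f(x)\|<\epsilon\sigma(x)\}$$
define $w(t,x)=\gamma'(t)-(x-\gamma(t))/\rho(t)$. On $\Omega$ we have $\sigma(x)\le\rho_\epsilon(x)\le2\rho(t)$. The definition of $\rho_\epsilon$ then gives
$$\|\nabla f(x)\gamma'\|\le4\epsilon,\qquad \|\nabla f(x)(x-\gamma)\|\le\|f(x)\|+\|f(\gamma)\|+\epsilon\|x-\gamma\|\le4\epsilon\rho .$$
Thus $\|\nabla f(x)w+f(x)/\sigma(x)\|\le9\epsilon$. By (G1), for each $(t,x)\in\Omega$ there is a vector $V$ with
$$\|V-w(t,x)\|<10\kappa\epsilon,\qquad\Big\|\nabla f(x)V+\frac{f(x)}{\sigma(x)}\Big\|<\frac\epsilon4. \tag{3}$$
At $(0,0)$ we take $V=v$. The conditions (3) are convex in $V$ and open in $(t,x)$. Cover $\Omega$ by open sets on each of which one vector satisfies (3), removing $(0,0)$ from all of them except one whose vector is $v$. A subordinate locally Lipschitz partition of unity gives a locally Lipschitz field $V(t,x)$ satisfying (3), with $V(0,0)=v$. Note that $\|V\|<4$.

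Let $x(\cdot)$ be the maximal solution in $\Omega$ of $x'=V(t,x)$, $x(0)=0$. We use the following comparison. If $p$ is a $C^1$ curve with $p(0)=0$, if $s>0$ is a $\frac12$-Lipschitz function, and if $\|p'+p/s\|<a$, then $\|p\|\le2as$. Indeed, wherever $\|p\|\ge2as$, the upper right derivative of $\|p\|$ is less than $-\|p\|/s+a\le-a$, whereas $2as$ is $a$-Lipschitz.

By (3), the comparison applies to $p=x-\gamma$, $s=\rho$, and to $p=f(x)$, $s=\sigma(x)$. We obtain
$$\|x-\gamma\|\le20\kappa\epsilon\rho\le\rho/3,\qquad\|f(x)\|\le\epsilon\sigma(x)/2. \tag{4}$$
Since $V$ is bounded, the solution has a limit at the end of its interval of existence, and by (4) this limit lies in $\Omega$. So the solution exists on $[0,\tau]$. Finally, (3) and (4) give (2) and $\|\nabla f(x)x'\|\le\epsilon$. The claim is proved.

Starting from $\gamma_0$ we obtain $2^{-n}\epsilon_0$-admissible curves $\gamma_n$ with $\|\gamma_{n+1}'-\gamma_n'\|\le2^{-n-1}$. In particular, the bound $\|\gamma_n'\|\le2$ is maintained. The curves converge in $C^1$ to a curve $\gamma$ in $U$ with $f\circ\gamma=0$, $\gamma(0)=0$ and $\gamma'(0)=v$. □

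This argument uses the ordering of time and has no analogue for surfaces. Instead, we alternate a linear subdivision of a net of points with the correction (G2). Schemes of this kind were analyzed for smooth submanifolds of Euclidean space by Wallner and Dyn [18]. Here there is no manifold and no smooth projection to begin with, and (G2) takes their place.

**Theorem 1.4.** *Let $\nabla f$ have a modulus $\omega$ satisfying (1) near $x_0\in S$, and let $\nabla f(x_0)$ be onto. Then every finite-dimensional subspace $E$ of $\operatorname{Ker}\nabla f(x_0)$ is integrable.*

**Proof.** We may assume that $\omega$ is a modulus of $\nabla f$ on $U$. Let $k=\dim E$, let $|\cdot|$ be the maximum norm on $\mathbb R^k$, and let $T:\mathbb R^k\to E$ be an isomorphism with $\|T\|\le1$. For $\eta>0$ put $h_j=4k\eta2^{-j}$. By (1) we can fix $\eta$ so small that
$$2h_0<R,\qquad32\kappa k\sum_{j\ge0}\omega(h_j)\le1. \tag{5}$$

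Let $\beta$ be the $k$-fold tensor product of the centered cubic B-spline, see [5]. It is a nonnegative $C^2$ function that vanishes for $|t|\ge2$, and
$$\sum_{z\in\mathbb Z^k}\beta(t-z)=1,\qquad\sum_{z\in\mathbb Z^k}z\,\beta(t-z)=t,\qquad\beta(t)=\sum_{|i|\le2}m_i\,\beta(2t-i),$$
where $(m_i)$ is the tensor power of $\frac18(1,4,6,4,1)$, extended by zero. Moreover, $\sum_zm_{w-2z}=1$ and $\sum_zm_{w-2z}z=w/2$ for every $w\in\mathbb Z^k$.

Let $I_j=\{z\in\mathbb Z^k:|z|\le2^j+1\}$, and call two indices adjacent if they differ by a coordinate unit vector. Put
$$L_j=\eta+32\kappa k\eta\sum_{i<j}\omega(h_i),$$
so that $L_j\le2\eta$ by (5). We construct points $c^j_z\in U$, $z\in I_j$, such that

(a) $c^j_z=\eta2^{-j}Tz$ when $|z|\le1$;

(b) $\|c^j_z-c^j_{z'}\|\le L_j2^{-j}$ when $z$ and $z'$ are adjacent;

(c) $\|f(c^j_z)\|\le h_j\omega(h_j)$.

Note that (a) and (b) imply $\|c^j_z\|\le h_0$. Since $\|f(x)\|\le\|x\|\omega(\|x\|)$ on $U\cap\operatorname{Ker}A$, the points $c^0_z=\eta Tz$ satisfy (a)–(c).

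Suppose that level $j$ has been constructed. For $w\in I_{j+1}$ put
$$b_w=\sum_zm_{w-2z}\,c^j_z .$$
Only indices with $|w-2z|\le2$ occur, and they belong to $I_j$. By (b), the corresponding points $c^j_z$ are within $h_j$ of one another, hence within $h_j$ of their convex combination $b_w$. Averaging the inequalities
$$\|f(c^j_z)-f(b_w)-\nabla f(b_w)(c^j_z-b_w)\|\le h_j\omega(h_j)$$
and using (c), we get $\|f(b_w)\|\le2h_j\omega(h_j)$.

If $|w|\le1$, only indices with $|z|\le1$ occur. Then $b_w=\eta2^{-j-1}Tw$, and we put $c^{j+1}_w=b_w$. If $|w|>1$, then (5) and (G2) allow us to choose $c^{j+1}_w\in S$ with
$$\|c^{j+1}_w-b_w\|\le2\kappa h_j\omega(h_j). \tag{6}$$
Conditions (a) and (c) hold at level $j+1$. To check (b), observe that in one variable
$$b_{2p+1}-b_{2p}=\tfrac18(c_p-c_{p-1})+\tfrac38(c_{p+1}-c_p),\qquad b_{2p}-b_{2p-1}=\tfrac38(c_p-c_{p-1})+\tfrac18(c_{p+1}-c_p).$$
The other variables contribute only an average. Hence $\|b_w-b_{w'}\|\le L_j2^{-j-1}$ for adjacent $w,w'$, and (6) gives
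$$\|c^{j+1}_w-c^{j+1}_{w'}\|\le L_j2^{-j-1}+4\kappa h_j\omega(h_j)=L_{j+1}2^{-j-1}.$$
This completes the construction.

On the cube $|t|\le1$ define $u_j(t)=\sum_{z\in I_j}c^j_z\beta(2^jt-z)$. Then $u_0=\eta T$, and the refinement identity for $\beta$ gives
$$u_{j+1}(t)-u_j(t)=\sum_{w\in I_{j+1},\ |w|\ge2}(c^{j+1}_w-b_w)\,\beta(2^{j+1}t-w). \tag{7}$$
At most $4^k$ terms are active at any point. By (6), the $C^1$ norm of (7) is at most $C\omega(h_j)$, with $C$ independent of $j$. So $u_j$ converges in $C^1$ to a map $u$.

Every term of (7) vanishes at $t=0$ together with its derivative, whence $u(0)=0$ and $\nabla u(0)=\eta T$. By (b), $u_j(t)$ is within $2h_j$ of one of the points $c^j_z$. Since $f$ is Lipschitz on $U$, (c) gives $f\circ u=0$. The map $u\circ(\eta T)^{-1}$ shows that $E$ is integrable. □

If $\omega(t)=Ct^\alpha$ with $0<\alpha<1$, the first and second derivatives of (7) are $O(2^{-j\alpha})$ and $O(2^{j(1-\alpha)})$. The resulting surface is then of class $C^{1,\alpha}$.

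The restriction to finite dimension cannot be dropped, even for a quadratic polynomial. Let $q:\ell_1\to\ell_2$ be a bounded linear surjection and let $f(x,s,z)=qx-sz$ on $\ell_1\times\mathbb R\times\ell_2$. Suppose that the subspace $\{0\}\times\mathbb R\times\ell_2$ were integrable at the origin. The inverse function theorem would give a $C^1$ function $x(s,z)$ with $qx(s,z)=sz$ near the origin. For small $s\neq0$, the operator $s^{-1}\nabla_zx(s,0)$ would embed $\ell_2$ in $\ell_1$, which is impossible.

We turn to the necessity of (1). A set in a Banach space is *purely 2-unrectifiable* if every Lipschitz image of a subset of $\mathbb R^2$ contained in it has Hausdorff measure $\mathcal H^2$ equal to zero. Such a set contains no $C^1$ or bi-Lipschitz copy of a disc.

The obstruction comes from the Sobolev inequality in the plane. Kislyakov [13] used this inequality to distinguish spaces of $C^1$ functions of two variables from spaces of continuous functions. Naor and Schechtman [16] adapted his argument to transportation metrics. The relation between such properties of function spaces and the lifting of vector-valued functions through surjections was studied by Kaballo [11]. We borrow Kislyakov's idea, but we need a form of it that detects the modulus $\omega$ and survives on arbitrary sets of positive measure.

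Let $Q_0=(0,1)^2$ and let $\mathcal D_j$ be the family of open dyadic squares of side $2^{-j}$ in $Q_0$. We write $|K|$ for the area of a set $K$, and $C$ denotes absolute constants from now on. Put
$$\operatorname{osc}_Qh=\frac1{|Q|^2}\int_Q\int_Q|h(s)-h(t)|\,ds\,dt .$$
The next lemma is a dyadic variant of an embedding theorem of Kolyada [14]. We include its short proof.

**Lemma 1.5.** *For every Lipschitz function $h:Q_0\to\mathbb R$,*
$$\sum_{j\ge0}2^{-j}\Big(\sum_{Q\in\mathcal D_j}(\operatorname{osc}_Qh)^2\Big)^{1/2}\le C\int_{Q_0}|\nabla h| .$$

**Proof.** Let $W$ be a set of finite perimeter $P$ in $Q_0$, and let $P_Q$ be its perimeter in $Q$. Put $r=2^{-j}$. The relative isoperimetric inequality $\min\{|Q\cap W|,|Q\setminus W|\}\le CP_Q^2$, see [1, Chapter 3], gives
$$\operatorname{osc}_Q1_W\le C\min\{1,(P_Q/r)^2\}\qquad(Q\in\mathcal D_j).$$
Since $\min\{1,a^4\}\le\min\{a,a^4\}$ for $a\ge0$, and $\sum_{Q\in\mathcal D_j}P_Q\le P$, we obtain, when $P>0$,
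$$r\Big(\sum_{Q\in\mathcal D_j}(\operatorname{osc}_Q1_W)^2\Big)^{1/2}\le CP\min\{(r/P)^{1/2},P/r\}.$$
The sum of the right side over dyadic $r$ is at most $CP$. When $P=0$, all the oscillations vanish.

Now $\operatorname{osc}_Qh=\int_{\mathbb R}\operatorname{osc}_Q1_{\{h>\lambda\}}\,d\lambda$. By the coarea formula [1, Theorem 3.40], the perimeters of the sets $\{h>\lambda\}$ integrate to $\int_{Q_0}|\nabla h|$. Minkowski's inequality finishes the proof. □

Fix a smooth function $\varphi$ that equals $1$ on $[\frac14,\frac34]^2$ and $0$ outside $[\frac18,\frac78]^2$. For $Q\in\mathcal D_j$, let $\varphi_Q$ be the copy of $\varphi$ rescaled to $Q$ and extended $\mathbb Z^2$-periodically. Let $H_j=\ell_2(\mathcal D_j)$ and define
$$\Phi_j:\mathbb R^2\to H_j,\qquad\Phi_j(t)=2^{-j}\big(\varphi_Q(t)\big)_{Q\in\mathcal D_j}.$$
The components have disjoint supports. Therefore, with the maximum norm on $\mathbb R^2$,
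$$\|\nabla\Phi_j(t)\|\le C,\qquad\|\nabla\Phi_j(s)-\nabla\Phi_j(t)\|\le C\min\{1,2^j|s-t|\}. \tag{8}$$
For a measurable set $K\subset Q_0$, let $K_j$ be the union of those $Q\in\mathcal D_j$ for which $|Q\setminus K|\le|Q|/8$.

**Lemma 1.6.** *Let $J$ be a finite set of nonnegative integers and let $a_j>0$ for $j\in J$. Give $Z=\prod_{j\in J}H_j$ any norm that dominates the norm of each component, and let $B:\ell_1^N\to Z$ be linear with $\|B\|\le1$. Suppose that $w:Q_0\to\ell_1^N$ is $L$-Lipschitz and that $Bw-(a_j\Phi_j)_{j\in J}$ is constant on a measurable set $K\subset Q_0$. Then*
$$\sum_{j\in J}a_j|K_j|\le CL .$$

**Proof.** Let $j\in J$ and let $Q\in\mathcal D_j$ be one of the squares forming $K_j$. The sets
$$Q^+=Q\cap K\cap\{\varphi_Q=1\},\qquad Q^-=Q\cap K\cap\{\varphi_Q=0\}$$
have area at least $|Q|/8$ each. Let $\lambda_Q(h)$ be the mean of $h$ over $Q^+$ minus its mean over $Q^-$. Then $\lambda_Q$ annihilates constants, $\lambda_Q(\varphi_Q)=1$, and $|\lambda_Q(h)|\le64\operatorname{osc}_Qh$.

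Let $b_{i,Q}$ be the $Q$-coordinate of $Be_i$, so that $\sum_{Q\in\mathcal D_j}b_{i,Q}^2\le1$. Applying $\lambda_Q$ to the $Q$-coordinate of the hypothesis gives
$$a_j2^{-j}=\sum_{i=1}^Nb_{i,Q}\,\lambda_Q(w_i).$$
Multiply by $2^{-j}$, sum over the squares forming $K_j$, and use the Cauchy–Schwarz inequality:
$$a_j|K_j|\le64\sum_{i=1}^N2^{-j}\Big(\sum_{Q\in\mathcal D_j}(\operatorname{osc}_Qw_i)^2\Big)^{1/2}.$$
Summing over $j$ and applying Lemma 1.5 to each $w_i$, we conclude that
$$\sum_{j\in J}a_j|K_j|\le C\int_{Q_0}\big(\|\partial_1w\|_{\ell_1}+\|\partial_2w\|_{\ell_1}\big)\le CL.\qquad\square$$

Lemma 1.6 obstructs surfaces that are graphs over one given plane. To exclude all surfaces, we place the obstruction over every coordinate plane and at arbitrarily small scales.

**Theorem 1.7.** *Let $\omega$ be a concave modulus that does not satisfy (1). Then there are separable reflexive spaces $X$, $Y$ and a $C^1$ function $f$ from $X$ onto $Y$ such that:*

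(i) *$\nabla f$ has modulus $\omega$ on $X$;*

(ii) *for every $x\in X$, the operator $\nabla f(x)$ is onto and has infinite-dimensional kernel;*

(iii) *every level set of $f$ is purely 2-unrectifiable.*

*If (i) is replaced by the requirement that $\nabla f$ be uniformly continuous, one can take $Y=\ell_2$.*

**Proof.** Put $a_j=\omega(2^{-j})$, so that $\sum a_j=\infty$. For $n\ge1$ choose a finite set $J_n\subset\{n,n+1,\dots\}$ with
$$\sum_{j\in J_n}a_j\ge4^n. \tag{9}$$
Let $Y_n=\prod_{j\in J_n}H_j$ with the maximum of the component norms, and let $G_n=(a_j\Phi_j)_{j\in J_n}$. Since $\omega$ is concave and nondecreasing, $a_j\min\{1,2^jr\}\le\omega(r)$ for all $r\ge0$. Thus (8) gives
$$\|\nabla G_n(t)\|\le C\omega(1),\qquad\|\nabla G_n(s)-\nabla G_n(t)\|\le C\omega(|s-t|). \tag{10}$$

Choose a $\frac12$-net of the unit ball of $Y_n$ with $N_n>\dim Y_n$ elements. Let $A_n:\ell_1^{N_n}\to Y_n$ map the unit vectors onto this net. Then $\|A_n\|\le1$, and successive approximation shows that $A_n$ is onto with constant $2$. Define
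$$X=\Big(\bigoplus_n\ell_1^{N_n}\Big)_{\ell_2},\qquad Y=\Big(\bigoplus_nY_n\Big)_{\ell_2},\qquad A=\bigoplus_nA_n .$$
These spaces are separable and reflexive. The operator $A$ is onto with constant $2$ and has infinite-dimensional kernel.

The space $X$ has countably many scalar coordinates. Let $\pi_n:X\to\mathbb R^2$ run through the pairs of distinct coordinates, each pair occurring infinitely often. Note that $\|\pi_n\|\le1$. For a constant $c>0$ put
$$g(x)=\big(c\,2^{-n}G_n(\pi_nx)\big)_n,\qquad f=A-g .$$
By (10), $g$ is $C^1$, and for small $c$ we have both (i) and $\|\nabla g\|\le1/4$. Theorem 1.1 shows that $f$ and each $\nabla f(x)$ are onto. The operator $\nabla g(x)$ is a norm limit of operators of finite rank, hence compact. If $\nabla f(x)$ had finite-dimensional kernel, it would be Fredholm, and so would $A$. This proves (ii).

Suppose that (iii) fails for the level set $f^{-1}(y)$. Since this set is closed, there are a compact set $D\subset\mathbb R^2$ and a Lipschitz map $u:D\to f^{-1}(y)$ with $\mathcal H^2(u(D))>0$. Lipschitz maps from subsets of $\mathbb R^2$ into a Banach space extend to Lipschitz maps on $\mathbb R^2$ [10]. So we may regard $u$ as defined everywhere and differentiable almost everywhere.

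By the area formula [12], $\nabla u$ has rank two on a subset of $D$ of positive area. The coordinates separate the points of $X$, so for some pair of coordinates $\pi$ the derivative of $\pi u$ is invertible on a subset of $D$ of positive area. By [8, Lemma 3.2.2], the set where the derivative of a Lipschitz map $\mathbb R^2\to\mathbb R^2$ is invertible is covered by countably many Borel sets on which the map is bi-Lipschitz. We thus find a compact set $D'\subset D$ of positive area on which $\pi u$ is bi-Lipschitz.

Choose $p\in\mathbb Z^2$ such that $K=Q_0\cap(\pi u(D')-p)$ has positive area. The map
$$w(t)=u\big((\pi u|_{D'})^{-1}(t+p)\big)$$
is Lipschitz on $K$ and satisfies $f(w(t))=y$ and $\pi w(t)=t+p$. Extend it to an $L$-Lipschitz map $Q_0\to X$, and denote its block components by $w_n$. For every $n$ with $\pi_n=\pi$, the periodicity of $G_n$ gives
$$A_nw_n(t)-c\,2^{-n}G_n(t)=y_n\qquad(t\in K).$$
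Lemma 1.6 yields $c\,2^{-n}\sum_{j\in J_n}a_j|K_j|\le CL$. By the Lebesgue density theorem, $|K_j|\ge|K|/2$ for all large $j$. In view of (9), we obtain $c\,2^{n-1}|K|\le CL$ for infinitely many $n$, a contradiction.

For the last assertion, take $a_j=1/j$ and give $Y_n$ the Euclidean norm, so that $Y$ is a separable Hilbert space. In place of (10), the estimates (8) give $\|\nabla G_n\|\le C$ and
$$\|\nabla G_n(s)-\nabla G_n(t)\|\le C\Big(\sum_{j\ge1}j^{-2}\min\{1,4^j|s-t|^2\}\Big)^{1/2}.$$
The right side is independent of $n$ and tends to zero with $|s-t|$. The rest of the proof is unchanged. □

By Theorem 1.3, each point of one of these level sets lies on $C^1$ curves whose velocities fill an infinite-dimensional space. Nevertheless, the level set contains no Lipschitz surface of positive area. In this respect it resembles the Heisenberg group, see Ambrosio and Kirchheim [2], although it is defined by a regular $C^1$ equation in a Banach space. Theorems 1.4 and 1.7 together give the characterization announced at the beginning.

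**Theorem 1.8.** *Let $\omega$ be a concave modulus. Consider all functions $f$ between Banach spaces $X$ and $Y$, and all zeros $x_0$ of $f$, such that $\nabla f$ has modulus $\omega$ near $x_0$ and $\nabla f(x_0)$ is onto. The following are equivalent:*

(i) *$\omega$ satisfies the Dini condition (1);*

(ii) *for all such $f$ and $x_0$, every finite-dimensional subspace of $\operatorname{Ker}\nabla f(x_0)$ is integrable;*

(iii) *for all such $f$ and $x_0$ with $X$, $Y$ separable and reflexive and $\dim\operatorname{Ker}\nabla f(x_0)\ge2$, the set $f^{-1}(0)$ is not purely 2-unrectifiable.*

**Proof.** Theorem 1.4 gives (i) ⇒ (ii). An integrable plane provides an embedded $C^1$ disc in $f^{-1}(0)$, so (ii) ⇒ (iii). Theorem 1.7 gives (iii) ⇒ (i). □

These results can also be read as an implicit function theorem that requires no complemented kernel. Let $F:X\times\mathbb R^k\to Y$ be $C^1$ near a zero $(x_0,p_0)$, and let $\nabla_xF(x_0,p_0)$ be onto. Let $B:\mathbb R^k\to X$ be any linear solution of
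$$\nabla_xF(x_0,p_0)B+\nabla_pF(x_0,p_0)=0.$$
*If $k=1$, or if $\nabla F$ has a Dini modulus near $(x_0,p_0)$, then the equation $F(x,p)=0$ has a local $C^1$ solution $x(p)$ with $x(p_0)=x_0$ and $\nabla x(p_0)=B$.* To see this, apply Theorem 1.3 or Theorem 1.4 to the graph of $B$, and invert the $\mathbb R^k$-component of the resulting parametrization.

For $k=2$, no concave modulus violating (1) will do. Take $f$ from Theorem 1.7, a zero $x_0$ of $f$, and a pair of coordinates $\pi$ that maps $\operatorname{Ker}\nabla f(x_0)$ onto $\mathbb R^2$. The function $F(x,p)=(f(x),\pi x-p)$ has surjective partial derivative in $x$ at $(x_0,\pi x_0)$. Yet the equation $F(x,p)=0$ has no Lipschitz solution on any set of parameters of positive area, since the range of such a solution would be a subset of $f^{-1}(0)$ with positive $\mathcal H^2$-measure. Thus the continuous selections of [7] cannot in general be improved to Lipschitz ones, even with two scalar parameters, reflexive spaces and a uniformly continuous derivative.

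The geometry of the spaces enters both counterexamples. We do not know whether $X$ in Theorem 1.7 can be uniformly convex, or whether the phenomenon of Theorem 1.2 can occur in reflexive spaces.

## References

[1] L. Ambrosio, N. Fusco, D. Pallara: Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, Oxford 2000.

[2] L. Ambrosio, B. Kirchheim: Rectifiable sets in metric and Banach spaces, Math. Ann. 318 (2000) 527–555.

[3] J. An, K.-H. Neeb: An implicit function theorem for Banach spaces and some applications, Math. Z. 262 (2009) 627–643.

[4] Y. Benyamini, J. Lindenstrauss: Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence 2000.

[5] C. de Boor: A Practical Guide to Splines, Revised Ed., Springer, New York 2001.

[6] A. L. Dontchev: The Graves theorem revisited, J. Convex Anal. 3 (1996) 45–53.

[7] A. L. Dontchev: An inverse function theorem for metrically regular mappings, arXiv:math/0209222 (2002).

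[8] H. Federer: Geometric Measure Theory, Springer, New York 1969.

[9] L. M. Graves: Some mapping theorems, Duke Math. J. 17 (1950) 111–114.

[10] W. B. Johnson, J. Lindenstrauss, G. Schechtman: Extensions of Lipschitz maps into Banach spaces, Israel J. Math. 54 (1986) 129–138.

[11] W. Kaballo: Lifting theorems for vector valued functions and the ε-tensor product, in: Functional Analysis: Surveys and Recent Results, North-Holland, Amsterdam 1977, 149–166.

[12] B. Kirchheim: Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, Proc. Amer. Math. Soc. 121 (1994) 113–123.

[13] S. V. Kislyakov: Sobolev imbedding operators and the nonisomorphism of certain Banach spaces, Funct. Anal. Appl. 9 (1975) 290–294.

[14] V. I. Kolyada: On relations between moduli of continuity in different metrics, Trudy Mat. Inst. Steklov. 181 (1988) 117–136.

[15] L. A. Lyusternik: On the conditional extrema of functionals, Mat. Sbornik 41 (1934) 390–401.

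[16] A. Naor, G. Schechtman: Planar earthmover is not in $L_1$, SIAM J. Comput. 37 (2007) 804–826.

[17] R. S. Palais: Lusternik–Schnirelman theory on Banach manifolds, Topology 5 (1966) 115–132.

[18] J. Wallner, N. Dyn: Convergence and $C^1$ analysis of subdivision schemes on manifolds by proximity, Comput. Aided Geom. Design 22 (2005) 593–622.
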